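\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\PGF}{\mathcal{G}}
\newcommand{\PGFd}{\overline{\mathcal{G}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{IID Prophet Inequality with Random Horizon:\\ A Short Proof for the $\PGF$ Class, Without Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gambler inspects nonnegative, integrable \textit{iid} values one at a time and may keep only one. The number of values, called the horizon, is random and independent of them, and has finite mean $\mu$. The gambler knows both distributions and is compared with a prophet, who collects the maximum.

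Giambartolomei, Mallmann-Trenn and Saona (2024) showed that a single threshold is a $(2-1/\mu)$-approximation whenever the horizon lies in the $\PGF$ class of reliability theory. We give a proof of a few lines. The threshold is $(\mu-1)/(2\mu-1)$ times the prophet's expectation, and with this choice the probability of reaching it cancels from the analysis. No quantile, relaxation or approximation argument is needed, and the algorithm is deterministic even if the values have atoms. We also give a short proof that single thresholds achieve no constant ratio on the dual class $\PGFd$, even among horizons with decreasing hazard rate.
\end{abstract}

\section{Introduction}

A prophet inequality bounds the loss caused by having to decide online. Nonnegative random values are shown in sequence to a gambler, who must keep or discard each one before seeing the next, and can keep at most one. The benchmark is a prophet, who takes the largest value. An algorithm for the gambler is a \textit{$C$-approximation} if, on every instance under consideration, its expected reward is at least $1/C$ times that of the prophet.

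\subsection{Prophet inequality models}

\paragraph{Classical Prophet Inequality.}
For independent values with known distributions, a $2$-approximation exists and the constant is best possible \cite{KS78}. Samuel-Cahn \cite{SC84} attained it with a \textit{single-threshold} algorithm, which keeps the first value that reaches a level fixed in advance.

\paragraph{IID Prophet Inequality with Random Horizon.}
In this model (RH), which goes back to \cite{HKS07}, the values $X_1,X_2,\ldots$ are \textit{iid} copies of a nonnegative integrable random variable $X$. Only the first $H$ are offered. The \textit{horizon} $H$ takes values in $\NN=\{1,2,\ldots\}$, is independent of the values, and has mean $\mu:=\EE H<\infty$. These assumptions are in force throughout. The gambler knows the laws of $X$ and $H$, but is not warned when the last value arrives, and earns nothing if the game ends before a value is kept. The prophet earns $M_H:=\max_{i\le H}X_i$.

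\subsection{Previous bounds on the IID Prophet Inequality with Random Horizon}

Alijani et al.\ \cite[Theorems~2 and~4]{ABGMW20} showed that RH has no constant-approximation in general, but has a single-threshold $(2-1/\mu)$-approximation if the hazard rate $\PP(H=h)/\PP(H\ge h)$ is nondecreasing (IHR). They also showed that this constant is tight for geometric horizons. Giambartolomei, Mallmann-Trenn and Saona \cite[Theorem~1.1]{GMS24} extended the guarantee to the following strictly larger class, due to Klefsj\"o \cite{Kle83}.

\begin{definition}[$\PGF$ and $\PGFd$ classes]\label{def:G}
Let $G$ be geometric on $\NN$ with the same mean as $H$. We write $H\in\PGF$ if $\EE t^H\le\EE t^G$ for all $t\in(0,1)$, and $H\in\PGFd$ if $\EE t^H\ge\EE t^G$ for all $t\in(0,1)$.
\end{definition}

\subsection{Our contributions}

Our purpose is a simpler proof of \cite[Theorem~1.1]{GMS24}, the main result of that paper. We obtain it in a slightly stronger form, since the earlier algorithms randomise when $X$ has an atom at the threshold and ours does not.

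\begin{theorem}\label{thm:main}
For every $H\in\PGF$ with mean $\mu$ and every nonnegative integrable $X$, keeping the first value that is at least
\[
p:=\frac{\mu-1}{2\mu-1}\,\EE M_H
\]
is a $(2-1/\mu)$-approximation.
\end{theorem}

The formulas behind this proof also give a short route to the hardness of the dual class \cite[Theorem~1.3]{GMS24}. Our hard horizons have nonincreasing hazard rate (DHR). This confirms the conjecture in \cite[Section~1.3]{GMS24} that the DHR class admits no single-threshold $2$-approximation.

\begin{theorem}\label{thm:dual}
Let $\PP(X\ge x)=x^{-2}$ for $x\ge1$. For every $n\in\NN$ there is a DHR horizon $H\in\PGFd$ with finite mean, on which every single-threshold algorithm has expected reward at most $\frac8n\,\EE M_H$.
\end{theorem}

Both proofs are self-contained. We do not revisit the results of \cite{GMS24} on the optimal algorithm, the secretary rule or low-variance horizons.

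\subsection{Our techniques}

\textbf{The quantile argument.} The proofs in \cite{ABGMW20,GMS24} force each value to be accepted with probability exactly $1/\mu$. They then bound the prophet by the mean of the top $1/\mu$ fraction of $X$, through a linear program or a variational problem. If $X$ has atoms, no threshold need have this acceptance probability. For that case \cite{GMS24} adds a randomised rule with its own analysis, a smoothing of the distribution, and a limit justified by uniform integrability.\footnote{This case is delicate. The bound $\EE M_H\le\EE(X\mid X\ge p)$, stated in \cite[Appendix~B.4]{GMS24} for an atom at the quantile $p$, fails for $H\equiv2$, $\PP(X=1)=3/4$ and $\PP(X=2)=1/4$: here $p=1$ and the two sides are $23/16$ and $5/4$. That argument is repaired by randomising only on $\{X=p\}$, as in \cite[footnote~1]{ABGMW20}, and conditioning on acceptance.}

The leanest form of the quantile argument that we know appears in \cite[Corollary~1]{GMZ26} for deterministic horizons, and in \cite[Section~5]{KP26} for discounted values. It replaces the optimisation problem by the surplus inequality of Lemma~\ref{lem:prophet}, and it can be adapted to RH. It still has to construct a quantile and a tie-breaking coin. The coin cannot be dropped from it: for deterministic horizons the argument gives the ratio $1-1/e$, whereas nonrandomised thresholds guarantee only $1/2$ in the limit \cite[Theorem~2]{SC84}.

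\textbf{Cancelling the acceptance probability.} We make no attempt to control the acceptance probability $a$. In suitable units, our threshold makes the mean of an accepted value at least $\mu-1+1/a$. The $\PGF$ condition says precisely that, for every $a$, some value is accepted with probability at least $\mu/(\mu-1+1/a)$. The product is $\mu$, whatever $a$ may be. The earlier argument uses Definition~\ref{def:G} only at $t=1-1/\mu$; allowing any $t$ is what removes the quantile and the coin.

\subsection{Related work}

The ingredients are classical. Splitting a value into a threshold and a surplus is Samuel-Cahn's method \cite{SC84}. Taking a fraction of the expected maximum as threshold is due, with fraction $1/2$ in the classical model, to Wittmann \cite{Wit95} and to Kleinberg and Weinberg \cite{KW12}; see \cite{Zha26} for a recent account. The comparison with a geometric horizon comes from \cite{ABGMW20}, and its formulation through generating functions from \cite{GMS24}. What we add is the fraction $(\mu-1)/(2\mu-1)$ and the cancellation it produces. The same constant $2-1/\mu$ arises under a discount factor $1-1/\mu$ \cite{Bos94}, but against a different prophet; see \cite[Sections~2 and~7]{KP26}.

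For Theorem~\ref{thm:dual} we take the use of Pareto values from \cite{GMS24}. Spreading the horizon over many scales is a familiar device in lower bounds, as in \cite{HKS07,ABGMW20}.

\subsection{Organisation of the paper}

Section~\ref{sec:prelim} fixes notation. Theorem~\ref{thm:main} is proved in Section~\ref{sec:G} and Theorem~\ref{thm:dual} in Section~\ref{sec:dual}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Write $x^+:=\max(x,0)$. The reward for stopping at step $i$ is $Y_i:=X_i\II_{\{H\ge i\}}$, and $Y_\infty:=0$. The rule with threshold $p\ge0$ is $\tau_p:=\inf\{i\in\NN: X_i\ge p\}$, and it earns $Y_{\tau_p}$.

\subsection{Geometric horizons}

If $G$ is geometric on $\NN$ with mean $\mu$, then $\EE t^G=t/(t+\mu(1-t))$. Putting $t=1-a$ gives
\begin{equation}\label{eq:geom}
1-\EE\left[(1-a)^G\right]=\frac{\mu}{\mu-1+1/a},\qquad 0<a\le1.
\end{equation}
Thus $H\in\PGF$ means that
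\begin{equation}\label{eq:G}
1-\EE\left[(1-a)^H\right]\ge\frac{\mu}{\mu-1+1/a},\qquad 0<a\le1.
\end{equation}
The endpoint $a=1$ can be included because both sides then equal $1$.

\section{Single-threshold \texorpdfstring{$2$}{2}-approximation on the \texorpdfstring{$\PGF$}{G} class}\label{sec:G}

We need one standard fact about each player. Both hold for every horizon, and the first is also \cite[Lemma~3.1]{GMS24}.

\begin{lemma}\label{lem:gambler}
If $a:=\PP(X\ge p)>0$, then $\EE Y_{\tau_p}=\left(1-\EE\left[(1-a)^H\right]\right)\EE(X\mid X\ge p)$.
\end{lemma}

\begin{proof}
Given $H=h$, independence shows that the expected reward is
\[
\sum_{i=1}^h(1-a)^{i-1}a\,\EE(X\mid X\ge p)=\left(1-(1-a)^h\right)\EE(X\mid X\ge p).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:prophet}
For every $p\ge0$, $\EE M_H\le p+\mu\,\EE(X-p)^+<\infty$.
\end{lemma}

\begin{proof}
Take expectations in $M_H\le p+\sum_{i=1}^H(X_i-p)^+$, conditioning first on $H$.
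\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\EE M_H=0$ there is nothing to prove. Otherwise rescale the values so that $\EE M_H=2\mu-1$. Then $p=\mu-1$, and we must show that $\EE Y_{\tau_p}\ge\mu$.

Lemma~\ref{lem:prophet} gives $\EE(X-p)^+\ge1$. Hence $a:=\PP(X\ge p)$ is positive and
\[
\EE(X\mid X\ge p)=p+\frac{\EE(X-p)^+}{a}\ge\mu-1+\frac1a.
\]
By Lemma~\ref{lem:gambler} and \eqref{eq:G},
\[
\EE Y_{\tau_p}\ge\frac{\mu}{\mu-1+1/a}\left(\mu-1+\frac1a\right)=\mu.\qedhere
\]
\end{proof}

\begin{remark}
As with the quantile rule, it is enough for the gambler to know $\mu$ and the law of $X$. In analogy with the fixed-point threshold of \cite{SC84}, let $p\ge0$ solve $p=(\mu-1)\EE(X-p)^+$; a solution exists by the intermediate value theorem. Unless $X=0$ almost surely, $\EE(X-p)^+$ is positive, so we may rescale it to $1$. Then $p=\mu-1$, and Lemma~\ref{lem:prophet} gives $\EE M_H\le2\mu-1$. The last two displays give $\EE Y_{\tau_p}\ge\mu$ for every $H\in\PGF$ with mean $\mu$.
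\end{remark}

\section{Hardness of the \texorpdfstring{$\PGFd$}{dual} class for single thresholds}\label{sec:dual}

We mix $n$ geometric horizons of very different lengths. Each contributes a comparable amount to the prophet, while a fixed threshold suits only a bounded number of them.\footnote{The derivation in \cite{GMS24} goes through Proposition~4.1 of that paper, which we do not use. That proposition asserts a vanishing ratio along horizons whose coefficient of variation stays bounded (Appendix~C.3 there), and so conflicts with Corollary~1.1 there.}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
\textbf{Step 1: the horizon.} Let $\PP(K=k)=c\,2^{-k}$ for $1\le k\le n$, where $c$ is the normalising constant. Given $K$, let $H$ be geometric with mean $4^K$, the pair $(K,H)$ being independent of the values. Then $\mu=\EE 4^K<\infty$. For $t\in(0,1)$, Jensen's inequality gives
\[
\EE t^H=\EE\left[\frac{t}{t+4^K(1-t)}\right]\ge\frac{t}{t+\mu(1-t)},
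\]
so $H\in\PGFd$. By the Cauchy--Schwarz inequality, $S(h):=\PP(H\ge h)=\EE[(1-4^{-K})^{h-1}]$ satisfies $S(h+1)^2\le S(h)S(h+2)$. Hence the hazard rate $1-S(h+1)/S(h)$ is nonincreasing.

\textbf{Step 2: the prophet.} For $p\ge1$ we have $\PP(X\ge p)=p^{-2}$ and $\EE(X\mid X\ge p)=2p$. By Lemma~\ref{lem:gambler} and \eqref{eq:geom},
\[
R_k(p):=\EE(Y_{\tau_p}\mid K=k)=\frac{2p\,4^k}{4^k-1+p^2}.
\]
The prophet earns at least as much as any rule, so $\EE(M_H\mid K=k)\ge R_k(2^k)\ge2^k$. Therefore $\EE M_H\ge cn$.

\textbf{Step 3: the gambler.} A threshold below $1$ acts like the threshold $1$, so let $p\ge1$. Since $4^k-1+p^2\ge\max(4^k,p^2)$,
\[
\EE Y_{\tau_p}=c\sum_{k=1}^n2^{-k}R_k(p)\le2c\sum_{k=1}^n\min\left(\frac{p}{2^k},\frac{2^k}{p}\right)\le8c.
\]
For the last inequality, the terms with $2^k\le p$ and those with $2^k>p$ form two geometric progressions, each of sum at most $2$. Together with Step~2, this gives the ratio $8/n$.

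Randomisation does not help. Ties have probability zero, and a random threshold is covered by averaging. Finally, consider keeping each value above $p\ge1$ with probability $q\in(0,1]$, as in \cite{GMS24}. This rule has the same acceptance probability as the threshold $p/\sqrt q$, and the mean of an accepted value is no larger.
\end{proof}

\section{Conclusion}

On the $\PGF$ class, the tight constant $2-1/\mu$ follows from multiplying a bound on the probability of accepting a value by a bound on the mean of that value. Randomised quantile rules can do better on particular horizons, such as deterministic ones, but are not needed for the worst case over the class. On the dual class, finite mixtures of geometric horizons already rule out any single-threshold constant-approximation.

\begin{thebibliography}{99}

\bibitem{ABGMW20}
R.~Alijani, S.~Banerjee, S.~Gollapudi, K.~Munagala, and K.~Wang.
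Predict and match: Prophet inequalities with uncertain supply.
\emph{Proc. ACM Meas. Anal. Comput. Syst.}, 4(1), 2020. Numbering follows arXiv:2001.06779.

\bibitem{Bos94}
F.~A. Boshuizen.
Optimal stopping-related inequalities for i.i.d.\ random variables when the future is discounted.
\emph{J. Multivariate Anal.}, 50, 1994.

\bibitem{GMS24}
G.~Giambartolomei, F.~Mallmann-Trenn, and R.~Saona.
IID prophet inequality with random horizon: Going beyond increasing hazard rates.
arXiv:2407.11752, 2024. Also in \emph{ICALP 2025}, LIPIcs 334, article 87. Numbering and comments refer to the arXiv version.

\bibitem{GMZ26}
A.~Goldenshluger, Y.~Malinovsky, and A.~Zeevi.
Optimal single-threshold stopping rules and sharp prophet inequalities.
\emph{J. Appl. Probab.}, 2026. arXiv:2404.12949.

\bibitem{HKS07}
M.~T. Hajiaghayi, R.~Kleinberg, and T.~Sandholm.
Automated online mechanism design and prophet inequalities.
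In \emph{AAAI}, pages 58--65, 2007.

\bibitem{KP26}
J.~Kim and V.~Perchet.
Effective horizons for prophet inequalities with discounted i.i.d.\ rewards.
arXiv:2606.30118, 2026.

\bibitem{Kle83}
B.~Klefsj\"o.
A useful ageing property based on the Laplace transform.
\emph{J. Appl. Probab.}, 20(3):615--626, 1983.

\bibitem{KW12}
R.~Kleinberg and S.~M. Weinberg.
Matroid prophet inequalities.
In \emph{STOC}, pages 123--136, 2012.

\bibitem{KS78}
U.~Krengel and L.~Sucheston.
On semiamarts, amarts, and processes with finite value.
\emph{Advances in Probability and Related Topics}, 4:197--266, 1978.

\bibitem{SC84}
E.~Samuel-Cahn.
Comparison of threshold stop rules and maximum for independent nonnegative random variables.
\emph{Ann. Probab.}, 12(4):1213--1216, 1984.

\bibitem{Wit95}
R.~Wittmann.
Prophet inequalities for dependent random variables.
\emph{Stochastics}, 52(3--4):283--293, 1995.

\bibitem{Zha26}
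J.~Zhang.
Threshold rules for the classical prophet inequality.
arXiv:2605.19871, 2026.

\end{thebibliography}
\end{document}
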